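# Kernel Density Coresets on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset allows a kernel density estimate to be evaluated from a small part of the data. For the Gaussian kernel on $\mathbb R^D$, roughly $\sqrt D/\varepsilon$ points give uniform error $\varepsilon$ at every bandwidth. The proof rests on positive definiteness, which the geodesic Gaussian kernel loses on curved spaces. We replace positive definiteness by a bound on the size of a positive decomposition. With it, we determine the symmetric spaces of non-positive curvature that have coresets of size nearly linear in $1/\varepsilon$, uniformly in the bandwidth. They are exactly the products of Euclidean and rank one spaces. On hyperbolic space, the Euclidean bound holds with a constant independent of dimension, curvature and bandwidth. On $m\times m$ covariance matrices, $\varepsilon^{-2+2/m}$ points are necessary up to logarithms, and for $m=3$ this exponent is attained.

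## 1 Introduction

Evaluating a kernel density estimate takes one kernel evaluation per data point. It is therefore natural to ask how few points can reproduce the estimate to within $\varepsilon$ everywhere. Random sampling needs about $\varepsilon^{-2}$ points, and a long line of work has sought the optimal number (Joshi et al., 2011; Phillips, 2013; Karnin and Liberty, 2019). Phillips and Tai (2020) proved that $O(\sqrt{D\log(1/\varepsilon)}/\varepsilon)$ points suffice for a broad class of positive definite (PD) kernels on $\mathbb R^D$, and that this is nearly optimal. The logarithm has since been reduced or removed in fixed dimension (Tai, 2022; Bozzai and Rothvoss, 2023).

Hierarchical data are often represented in hyperbolic space, and covariance descriptors and diffusion tensors lie in the space of positive definite matrices. The natural kernel on these spaces is the geodesic Gaussian $\exp(-\lambda d(\cdot,\cdot)^2)$. It is not PD in general (Feragen et al., 2015; Da Costa et al., 2025), so the theorem of Phillips and Tai does not apply.

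Optimal coresets in hyperbolic space are known for farthest-point queries (Park, 2026), but to our knowledge the question for density estimates has remained open. The best bandwidth-free bounds we know of come from approximating the measure of every ball (Joshi et al., 2011). In $D$-dimensional hyperbolic space this gives $O(D/\varepsilon^2)$ points, or about $\varepsilon^{-2D/(D+1)}$ points for fixed $D$ (Matoušek et al., 1993).

Our starting point is an idea of Da Costa et al. (2023). They argue that a kernel need only be a difference of two PD kernels to be useful, that the existence of this decomposition is enough, and that harmonic analysis supplies it. In particular, they decompose the Gaussian kernel on non-compact symmetric spaces, one space and one bandwidth at a time. We ask how large the two parts must be. The answer has three consequences.

1. *Curvature costs nothing in hyperbolic space.* The parts can be bounded by an absolute constant. The bound of Phillips and Tai then holds unchanged, and is optimal up to a factor $\sqrt{\log(1/\varepsilon)}$.
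2. *The rank decides whether nearly linear coresets exist.* They exist when every curved factor of the space has rank one. Otherwise at least $\varepsilon^{-4/3}$ points are needed, up to logarithms. This gap cannot be widened, since $4/3$ is the exact exponent for $3\times3$ covariance matrices.
3. *For large covariance matrices, random sampling has almost the best exponent.* The lower bound is $\varepsilon^{-2+2/m}$, and it extends from coresets to arbitrary summaries of the data.

**Organization and contributions.** Section 2 states the problem and our main theorem, and reduces the upper bounds to bounds on positive decompositions. This reduction combines known tools. A special case, for kernels given by signed power series, appears in Karnin and Liberty (2019). Section 3 treats rank one and Section 4 treats higher rank. Technical proofs are in the appendices.

A qualitative contrast between these two cases is classical in the theory of completely bounded multipliers. We borrow the use of horospherical coordinates from De Cannière and Haagerup (1985) and Cowling and Haagerup (1989). Our point configurations come from Lafforgue (2008), Lafforgue and de la Salle (2011), Haagerup and de Laat (2013), and de Laat and de la Salle (2018). Our contributions are the dimension-free bound for the Gaussian kernel, the polynomial lower bounds for coresets, and the matching upper bound for $3\times3$ matrices.

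## 2 Kernels and Coresets

### 2.1 Coresets for kernel density estimates

Throughout, $M$ is a simply connected symmetric space of non-positive curvature and positive dimension, and
$$k_\lambda(x,y)=\exp(-\lambda d(x,y)^2).$$
Such a space is the product of a Euclidean space and of irreducible spaces of non-compact type, which we call its *curved factors* (Helgason, 1978). The kernel $k_\lambda$ is the product of the Gaussian kernels of the factors.

We write $\mathbb H^D$ for real hyperbolic space. We write $\mathbb S^m_{++}$ for the positive definite $m\times m$ matrices with the affine-invariant distance
$$d(X,Y)^2=\sum_i\log^2\mu_i,$$
where the $\mu_i$ are the eigenvalues of $X^{-1}Y$. We have $\mathbb S^m_{++}\cong\mathbb R\times\mathbb S^m_1$, where $\mathbb S^m_1$ consists of the matrices of determinant one. Up to scale, every curved factor is a totally geodesic submanifold of some $\mathbb S^m_{++}$.

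The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** Let $P$ be a finite multiset in $M$. An *$\varepsilon$-coreset* of $P$ is a probability measure $\nu$ supported in $P$ such that
$$\sup_{y\in M}\Big|\frac1{|P|}\sum_{x\in P}k_\lambda(x,y)-\int k_\lambda(x,y)\,d\nu(x)\Big|\le\varepsilon .$$
Let $N_M(\varepsilon)$ be the least $N$ such that, for every $\lambda>0$, every $P$ has an $\varepsilon$-coreset with at most $N$ atoms.

In Euclidean space, uniformity in $\lambda$ is automatic by rescaling. On a curved space, changing $\lambda$ is the same as rescaling the metric, so $N_M$ does not depend on the scale of the curvature.

**Problem 2.** For which $M$ is $N_M(\varepsilon)$ nearly linear in $1/\varepsilon$?

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Constants without subscripts in this statement are absolute.*

1. *If every curved factor of $M$ has rank one, then*
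$$c/\varepsilon\le N_M(\varepsilon)\le C_M\sqrt{\log(1/\varepsilon)}/\varepsilon .$$
2. *For every $D\geq 2$,*
$$c\min\Big\{\frac{\sqrt D}{\varepsilon},\frac1{\varepsilon^2}\Big\}\le N_{\mathbb H^D}(\varepsilon)\le C\min\Big\{\frac{\sqrt{D\log(1/\varepsilon)}}{\varepsilon},\frac1{\varepsilon^2}\Big\}.$$
3. *If some curved factor has rank at least two, then $N_M(\varepsilon)\ge c\,(\varepsilon\log(1/\varepsilon))^{-4/3}$. Moreover, for $m\ge3$,*
$$N_{\mathbb S^m_{++}}(\varepsilon)\ge c_m\,(\varepsilon\log(1/\varepsilon))^{-2+2/m}.$$
4. $N_{\mathbb S^3_{++}}(\varepsilon)\le C\varepsilon^{-4/3}\log^C(2/\varepsilon)$.

**Example 4.** Up to scale, $\mathbb S^2_{++}\cong\mathbb R\times\mathbb H^2$. The optimal exponent is therefore $1$ for $2\times2$ covariance matrices and $4/3$ for $3\times3$ ones.

### 2.2 The size of a positive decomposition

**Definition 5.** For a complex function $k$ on a product of two sets, let
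$$\gamma(k)=\inf\ \sup_x\|\varphi(x)\|\ \sup_y\|\psi(y)\|,$$
where the infimum runs over Hilbert space factorizations $k(x,y)=\langle\varphi(x),\psi(y)\rangle$.

This is the classical factorization norm. For a Hermitian kernel it is the size of the best positive decomposition:
$$\gamma(k)=\inf\Big\{\sup_x\big(k_+(x,x)+k_-(x,x)\big):\ k=k_+-k_-,\ \ k_\pm\text{ PD}\Big\}.$$
Indeed, feature maps $\Phi_\pm$ of $k_\pm$ give $\varphi=(\Phi_+,\Phi_-)$ and $\psi=(\Phi_+,-\Phi_-)$. Conversely, scale $\varphi$ and $\psi$ to have the same bound and take $\Phi_\pm=(\varphi\pm\psi)/2$.

Tensor products give $\gamma(kk')\le\gamma(k)\gamma(k')$, and a PD kernel with unit diagonal has $\gamma=1$. We assemble decompositions with the following rule.

**Lemma 6.** *Suppose $k(x,y)=\int a_\tau(x)b_\tau(y)k_\tau(x,y)\,d\mu(\tau)$ with $\gamma(k_\tau)\le\Lambda$ for all $\tau$. Then*
$$\gamma(k)\le\Lambda\,\sup_x\|a_\cdot(x)\|_{L^2(\mu)}\,\sup_y\|b_\cdot(y)\|_{L^2(\mu)}.$$

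*Proof.* The norm $\gamma(k)$ is the supremum of the trace norms of the matrices $(u(x)k(x,y)v(y))$ over finitely supported unit vectors $u,v$ (Pisier, 2001, Chapter 5; Lee et al., 2008). Such a trace norm is at most $\Lambda\int\|ua_\tau\|_2\|vb_\tau\|_2\,d\mu$. Now apply the Cauchy–Schwarz inequality. ∎

### 2.3 From positive decompositions to coresets

Only polynomially many queries matter, whatever the bandwidth. The following lemma is proved in Appendix A.

**Lemma 7.** *There is a constant $D_M\geq1$, with $D_{\mathbb H^D}\le CD$, for which the following holds. Given $\lambda>0$, $n\geq2$ and $x_1,\dots,x_n\in M$, there is a set $Q\subset M$ with $|Q|\le n^{D_M}$ such that every $y\in M$ has some $y'\in Q$ with*
$$\max_i|k_\lambda(x_i,y)-k_\lambda(x_i,y')|\le1/n .$$

**Proposition 8.** *Let $\Lambda\ge1$, $0\le\alpha<1$ and $a\ge0$. Suppose that for all $\lambda$, all $P$ with $n\ge2$ points and all finite $Q$, the kernel $k_\lambda$ on $P\times Q$ is entrywise within $1/n$ of a kernel $k$ with $\gamma(k)\le\Lambda n^\alpha\log^an$. Then, for each power of two $n\geq2$, every data set has a coreset with at most $n$ atoms and error at most*
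$$C_{\alpha,a}\,\Lambda\sqrt{D_M}\;n^{\alpha-1}\log^{a+1/2}n .$$

*Proof.* We use the following consequence of Banaszczyk's theorem (Matoušek et al., 2020). For every real matrix $K$ with $q$ columns there are signs $s_i$ with
$$\max_j\Big|\sum_is_iK_{ij}\Big|\le C\gamma(K)\sqrt{\log 2q}.$$
Apply it to $\operatorname{Re}k$, with $Q$ from Lemma 7 and with a column of ones appended. This gives signs for which both $|\sum_is_i|$ and $\sup_y|\sum_is_ik_\lambda(x_i,y)|$ are at most
$$\Delta_n=C_a\Lambda\sqrt{D_M}\,n^\alpha\log^{a+1/2}n .$$
For even $n$, flipping at most $\Delta_n/2$ signs balances them. Keeping the points with positive sign then halves the data set, at the price of an error at most $2\Delta_n/n$.

The empirical measure of any data set is approximated arbitrarily well in total variation by that of a multiset of $2^J$ of its points. Halve this multiset until $n$ points remain. The errors sum to at most $C_{\alpha,a}\Delta_n/n$. ∎

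The decomposition is used only to show that good signs exist. The coreset itself is evaluated with the original kernel.

## 3 Decomposing the Gaussian Kernel: Rank One Case

We will write $k_\lambda$ as a mixture of complex powers of $\cosh d$. The next lemma controls the cost of this mixture, and involves no geometry. Set
$$\sigma=\sqrt\lambda\quad\text{if }\lambda\le1,\qquad\sigma=2\lambda\quad\text{if }\lambda>1 .$$

**Lemma 9.** *Suppose a metric space satisfies $\gamma\big((\cosh d)^{-z}\big)\le\Lambda\,\Gamma(\sigma)/|\Gamma(z)|$ for all $z=\sigma+it$, $t\in\mathbb R$. Then $\gamma(k_\lambda)\le C\Lambda$, with $C$ absolute.*

*Proof.* The formula $F(\cosh r)=e^{-\lambda r^2}$, for $|\operatorname{Im}r|<\pi$, defines a bounded holomorphic function on $\mathbb C\setminus(-\infty,-1]$. It decays faster than any power at infinity. Let $\widetilde F(z)=\int_0^\infty u^{z-1}F(u)\,du$ be its Mellin transform, and put $G(t)=\widetilde F(z)/\Gamma(z)$. Mellin inversion gives
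$$k_\lambda=\frac1{2\pi}\int\widetilde F(z)(\cosh d)^{-z}\,dt .$$
Writing $I_l=\int t^{2l}|G|^2dt$, we obtain
$$\gamma(k_\lambda)\le\frac{\Lambda\Gamma(\sigma)}{2\pi}\int|G|\,dt\le\frac{\Lambda\Gamma(\sigma)}{\sqrt{2\pi}}\,(I_0I_1)^{1/4}.\tag{1}$$
The second inequality is Cauchy–Schwarz with the weight $t^2+I_1/I_0$.

We now turn $I_0$ and $I_1$ into area integrals. Let $\mathcal D=u\,d/du$, $H_0=\mathcal DF$ and $H_1=(\mathcal D+\sigma)\mathcal DF$. On the line $\operatorname{Re}z=\sigma$, the Mellin transform of $H_l$ has modulus $|t^lz\widetilde F(z)|$. Rotating the ray of integration and applying Plancherel's theorem gives, for $|\phi|<\pi/2$,
$$\int_0^\infty|H_l(\rho e^{i\phi})|^2\rho^{2\sigma}\frac{d\rho}\rho=\frac1{2\pi}\int|t^lz\widetilde F(z)|^2e^{2t\phi}\,dt .$$
Multiply by $\cos^{2\sigma}\phi$ and integrate in $\phi$, using Cauchy's beta integral
$$\int_{-\pi/2}^{\pi/2}e^{2t\phi}\cos^{2\sigma}\phi\,d\phi=\frac{\pi\,\Gamma(2\sigma+1)}{4^\sigma|z\Gamma(z)|^2}.$$
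The result is
$$J_l:=\iint_{\operatorname{Re}u>0}|H_l(u)|^2(\operatorname{Re}u)^{2\sigma}\frac{dA(u)}{|u|^2}=\frac{\Gamma(2\sigma+1)}{2\cdot4^\sigma}\,I_l .$$
By the duplication formula, (1) becomes
$$\gamma(k_\lambda)^2\le\Lambda^2\beta\,(J_0J_1)^{1/2},\qquad\beta=\frac{\Gamma(\sigma)}{\sqrt\pi\,\sigma\,\Gamma(\sigma+1/2)} .\tag{2}$$

Substitute $u=\cosh r$, where $r=a+ib$ with $a>0$ and $|b|<\pi/2$. Then $\mathcal D=\coth r\,d/dr$ and $dA(u)/|u|^2=|\tanh r|^2\,da\,db$. Put
$$g(r)=r\coth r,\qquad W=e^{-2\lambda(a^2-b^2)}(\cosh a\cos b)^{2\sigma}.$$
Then
$$J_0=4\lambda^2\iint|r|^2\,W\,da\,db,\qquad J_1=4\lambda^2\iint\big|g'+r(\sigma-2\lambda g)\big|^2\,W\,da\,db .$$
On this half-strip, $|g'|\le C\min\{|r|,1\}$ and $|g-1|\le C\min\{|r|^2,|r|\}$.

Suppose first that $\lambda\le1$, so $\lambda=\sigma^2$. Then
$$W\le Ce^{-2\sigma^2a^2+2\sigma a},\qquad|g'+r(\sigma-2\lambda g)|\le C(1+\sigma^2|r|^2).$$
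Hence $J_0\le C\sigma$ and $J_1\le C\sigma^3$, while $\beta\le C\sigma^{-2}$.

Suppose next that $\lambda>1$, so $\sigma=2\lambda$. This choice cancels the quadratic terms of $\log W$. Indeed,
$$a^2-2\log\cosh a\ge c\min\{a^4,a^2\},\qquad-b^2-2\log\cos b\ge b^4/6,$$
so $W\le\exp(-c\lambda\min\{|r|^4,|r|^2\})$. It follows that $\iint|r|^2W\le C\lambda^{-1}$ and $\iint|r|^6W\le C\lambda^{-2}$. Also,
$$|g'+2\lambda r(1-g)|\le C(|r|+\lambda|r|^3).$$
Hence $J_0\le C\lambda$ and $J_1\le C\lambda^2$, while $\beta\le C\lambda^{-3/2}$.

In both cases the right side of (2) is at most $C\Lambda^2$. ∎

**Theorem 10.** *For every $D$ and $\lambda$, the Gaussian kernel on $\mathbb H^D$ is a difference of two PD kernels that are bounded by an absolute constant.*

*Proof.* In the half-space model, for points $(Z,s)$ and $(Z',s')$ in $\mathbb R^{D-1}\times(0,\infty)$,
$$\cosh d=\frac{s^2+s'^2+E}{2ss'},\tag{3}$$
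with $E=|Z-Z'|^2$. Euler's integral gives
$$(\cosh d)^{-z}=\frac1{\Gamma(z)}\int_0^\infty(2\tau ss')^z\,e^{-\tau(s^2+s'^2)}\,e^{-\tau E}\,\frac{d\tau}\tau .\tag{4}$$
The kernel $e^{-\tau E}$ is PD with unit diagonal. The function $a_\tau=(2\tau s^2)^{z/2}e^{-\tau s^2}$ satisfies $\int|a_\tau|^2d\tau/\tau=\Gamma(\sigma)$ for every $s$. By Lemma 6, the hypothesis of Lemma 9 holds with $\Lambda=1$. ∎

For the other rank one spaces we need two more facts. The first is the smoothness criterion of Da Costa et al. (2023, Section 5.1). Let $f$ be a smooth function on a connected unimodular Lie group with a left-invariant metric. If $\Delta^jf\in L^2$ for all $j\geq0$, then $f$ is a linear combination of continuous PD functions. In particular, the kernel $f(g^{-1}g')$ has finite norm $\gamma$.

The second fact says that narrow kernels cause no difficulty in any rank. It is proved in Appendix A.

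**Proposition 11.** *For every $M$, $\ \sup_{\lambda\ge1}\gamma(k_\lambda)<\infty$.*

**Theorem 12.** *If every curved factor of $M$ has rank one, then $\sup_{\lambda>0}\gamma(k_\lambda)<\infty$.*

*Proof.* By submultiplicativity, Theorem 10 and Proposition 11, we may assume that $M$ is a complex, quaternionic or octonionic hyperbolic space and that $\lambda\le1$.

Write $M=N\times(0,\infty)$, where $N=\mathfrak v\oplus\mathfrak z$ is a nilpotent group of Heisenberg type. For two points $(g,s)$ and $(g',s')$, let $g^{-1}g'=(X,Z)$. With a suitable scaling of the metric,
$$4ss'\cosh^2(d/2)=(s+s'+|X|^2/4)^2+|Z|^2$$
(Anker et al., 1996). Thus (3) and (4) hold with
$$E=\tfrac12(s+s')|X|^2+\tfrac1{16}|X|^4+|Z|^2 .$$

We claim that $L=e^{-E-(s^2+s'^2)/2}$ has $\gamma(L)<\infty$. It is the product of
$$e^{-|X|^4/32-|Z|^2}\qquad\text{and}\qquad e^{-|X|^4/32-(s+s')|X|^2/2-(s^2+s'^2)/2}.$$
The first factor is a Schwartz function on $N$, so the smoothness criterion applies to it. The second is the restriction to $s,s'>0$ of a Schwartz function on $\mathfrak v\times\mathbb R^2$, and $X$ is the difference of the $\mathfrak v$-coordinates of the two points. Fourier inversion writes this factor as an integrable mixture of rank one kernels of modulus one. This proves the claim.

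The kernel $e^{-\tau E-\tau(s^2+s'^2)/2}$ is obtained from $L$ by applying the dilation $(X,Z,s)\mapsto(\tau^{1/4}X,\tau^{1/2}Z,\tau^{1/2}s)$ to both points, so it has the same norm. Apply Lemma 6 to (4) with $a_\tau=(2\tau s^2)^{z/2}e^{-\tau s^2/2}$. The hypothesis of Lemma 9 then holds with $\Lambda=2^\sigma\gamma(L)\le2\gamma(L)$. ∎

*Proof of Theorem 3, parts 1 and 2.* Proposition 8 with $\alpha=a=0$, together with Theorems 10 and 12, gives the upper bound in part 1. It also gives the first upper bound in part 2 when $D\le\varepsilon^{-2}$.

For the second upper bound, write $k_\lambda=\langle\varphi,\psi\rangle$ with $\|\varphi\|,\|\psi\|\le C$. The mean of $\varphi$ over $n$ independent samples from $P$ has expected distance at most $C/\sqrt n$ from its mean over $P$. So $C/\varepsilon^2$ points suffice, which also covers $D>\varepsilon^{-2}$.

The lower bounds use the construction of Phillips and Tai (2020), and hold in any $M$ of dimension $D$. We may assume $\varepsilon\le1/6$. Put
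$$h=\min\{D,\lfloor(6\varepsilon)^{-2}\rfloor\},\qquad l=\lfloor1/(6\varepsilon\sqrt h)\rfloor .$$
Around each of $l$ distinct centres $o$, place the points $\exp_o(re_1),\dots,\exp_o(re_h)$, with the $e_i$ orthonormal. Take $\lambda=r^{-2}$ and let $r\to0$.

A measure with fewer than $lh/2$ atoms misses, at some centre, a set $J$ of at least $h/2$ indices. Consider the two queries $\exp_o(\pm r|J|^{-1/2}\sum_{i\in J}e_i)$. The values of its estimate at these queries differ by $o(1)$. The values of the full estimate differ by at least
$$\frac{4e^{-2}\sqrt{|J|}}{lh}-o(1),$$
which exceeds $2.2\,\varepsilon$ for small $r$. Hence $N_M(\varepsilon)\ge lh/2\ge\sqrt h/(24\varepsilon)$. ∎

## 4 Decomposing the Gaussian Kernel: Higher Rank Case

In higher rank, a wide Gaussian kernel can detect whether two unit vectors are almost orthogonal. This makes its eigenvalues decay slowly. To see it, we use the identity
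$$r^2=\int_0^\infty\log\Big(1+\frac{\sinh^2r}{\cosh^2w}\Big)dw .\tag{5}$$
Both sides vanish at $r=0$. The $r$-derivative of the integrand is $\tanh(w+r)-\tanh(w-r)$, whose integral is $2r$.

Let $\mathbb G=SO_0(2,3)/(SO(2)\times SO(3))$. This is the space of positive 2-planes for a form of signature $(+,+,-,-,-)$. Its distance is given by $d^2=r_1^2+r_2^2$, where $\cosh r_1$ and $\cosh r_2$ are the singular values of the matrix of products between orthonormal bases of the two planes.

**Lemma 13.** *Let $M=\mathbb S^m_1$ with $m\ge3$, or let $M=\mathbb G$ and $m=3$. For every $T\ge2$ there are continuous maps $p\mapsto X_p$ and $q\mapsto Y_q$ from the sphere $S^{m-1}$ to $M$ such that*
$$d(X_p,Y_q)^2=\Psi(\langle p,q\rangle^2),\qquad\Psi(v)=\Psi(0)+\beta\int_0^\infty\log\big(1+b(w)^2v\big)\,dw .$$
*Here $\beta\ge1$ and $\Psi(1)\le16T^2$. The function $b$ is bounded, decays exponentially, and is at least $e^{T/2}/5$ on an interval of length $T/2$.*

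*Proof.* Write $t=\langle p,q\rangle$. In the first case take
$$X_p=e^{-2T/m}\exp(2Tpp^\top),\qquad Y_q=e^{2T/m}\exp(-2Tqq^\top).$$
The matrix $e^{4T/m}Y_q^{-1}X_p$ is the identity on the orthogonal complement of a plane containing $p$ and $q$. On that plane its determinant is $e^{4T}$ and its trace is $2e^{2T}+(e^{2T}-1)^2t^2$. Its eigenvalues there are therefore $e^{2T\pm2r}$, with $\sinh r=|t|\sinh T$. Hence
$$d^2=(8-16/m)T^2+8r^2 .$$
By (5), we may take $\beta=8$, $b=\sinh T/\cosh w$ and the interval $[0,T/2]$.

In the second case let $f_1,f_2$ be an orthonormal basis of a positive plane, and view $p,q$ as unit vectors in its orthogonal complement. Take
$$X_p=\operatorname{span}(f_1\cosh T+p\sinh T,\ f_2),\qquad Y_q=\operatorname{span}(f_1,\ f_2\cosh T+q\sinh T).$$
Both are at distance $T$ from $\operatorname{span}(f_1,f_2)$, so $d\le2T$. The matrix of products is triangular, with diagonal entries $\cosh T$ and off-diagonal entry $-t\sinh^2T$. Therefore
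$$\prod_{i=1}^2(\sinh^2w+\cosh^2r_i)=(\sinh^2w+\cosh^2T)^2+t^2\sinh^2w\,\sinh^4T .$$
Since $\sinh^2w+\cosh^2r=\cosh^2w+\sinh^2r$, identity (5) gives the claim with $\beta=1$, the interval $[T/2,T]$, and
$$b=\frac{\sinh w\,\sinh^2T}{\sinh^2w+\cosh^2T}.$$
∎

Take $\lambda=T^{-2}$ and $\Phi=e^{-\lambda\Psi}$, so that $k_\lambda(X_p,Y_q)=\Phi(\langle p,q\rangle^2)$. Give $S^{m-1}$ its uniform probability measure. This kernel then acts on the spherical harmonics of degree $\ell$ as a scalar $\kappa_\ell$.

**Lemma 14.** *For $1\le j\le e^{T/2}/5$, we have $|\kappa_{2j}|\ge c_m\,j^{-m/2}/T$.*

*Proof.* In the Funk–Hecke formula, substitute $v=t^2$, apply Rodrigues' formula for Jacobi polynomials, and integrate by parts $j$ times. This gives
$$\kappa_{2j}=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma(j+\frac{m-1}2)}\int_0^1\Phi^{(j)}(v)\,v^{j-1/2}(1-v)^{j+\frac{m-3}2}\,dv .\tag{6}$$
For every $i\ge1$,
$$(-1)^{i-1}\Psi^{(i)}(v)=\beta\,(i-1)!\int_0^\infty\big(v+b(w)^{-2}\big)^{-i}dw\ge0 .$$
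Differentiate $\Phi'=-\lambda\Psi'\Phi$ repeatedly. By induction, all terms of the Leibniz expansion have the same sign, so
$$(-1)^j\Phi^{(j)}\ge\lambda\,(-1)^{j-1}\Psi^{(j)}\,\Phi\ge0 .$$
There is thus no cancellation in (6).

We have $\Phi\ge e^{-16}$ on $[0,1]$, and $b\ge j$ on an interval of length $T/2$. For $v\ge1/(4j)$ we also have $(v+j^{-2})^{-j}\ge e^{-4}v^{-j}$. For such $v$,
$$(-1)^j\Phi^{(j)}(v)\ge c\,(j-1)!\,v^{-j}/T .$$
Restricting (6) to $1/(4j)\le v\le1/(2j)$ gives
$$|\kappa_{2j}|\ge\frac{c_m}T\,\frac{\Gamma(j)}{\Gamma(j+\frac{m-1}2)}\,j^{-1/2}\ge\frac{c_m}{T}\,j^{-m/2}.$$
∎

*Proof of Theorem 3, part 3.* A simple real Lie algebra of real rank at least two contains $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{so}(2,3)\cong\mathfrak{sp}_4(\mathbb R)$ (Margulis, 1991, Proposition I.1.6.2). A Cartan involution of this subalgebra extends to the whole algebra (Mostow, 1955). So a curved factor of higher rank contains a totally geodesic, rescaled copy of $\mathbb S^3_1$ or $\mathbb G$. Lower bounds pass from such a subspace to the whole space. It therefore suffices to prove the bound with exponent $2-2/m$ in the setting of Lemma 13.

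Fix an integer $L\ge1$ and put $T=2\log(5L)$. By uniform continuity, we can choose a finite data set of points $X_p$ whose estimate is within $\varepsilon$ of the constant $\kappa_0$ at every $Y_q$. An $\varepsilon$-coreset with $N$ atoms corresponds to a probability measure $\nu$ on $S^{m-1}$ with $N$ atoms. Let $\nu_\ell$ be its harmonic component of degree $\ell$. By Parseval's identity and Lemma 14,
$$4\varepsilon^2\ge\sum_{j=1}^L\kappa_{2j}^2\|\nu_{2j}\|_2^2\ge\frac{c_m}{L^mT^2}\sum_{j=1}^L\|\nu_{2j}\|_2^2 .\tag{7}$$

We bound the last sum by a standard positivity argument (Montgomery, 1994). Let $K$ be the reproducing kernel of the homogeneous polynomials of degree $L$ on the sphere, a space of dimension $Z=\binom{L+m-1}{m-1}$. Then $K(p,p)=Z$ and $\int K(p,q)^2dq=Z$. The invariant kernel $K^2$ is nonnegative, so its eigenvalues are at most $Z$. They vanish outside the degrees $0,2,\dots,2L$. Keeping only the diagonal terms of the double integral below gives
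$$\frac{Z^2}N\le\iint K^2\,d\nu\,d\nu\le Z\Big(1+\sum_{j=1}^L\|\nu_{2j}\|_2^2\Big).$$

If $N\le Z/2$, then (7) forces $\varepsilon\ge c_mL^{-m/2}/\log(5L)$. For small $\varepsilon$, this fails at $L=\lfloor c'_m(\varepsilon\log(1/\varepsilon))^{-2/m}\rfloor$ when $c'_m$ is small enough. For this $L$ we conclude that $N>Z/2\ge c_mL^{m-1}$, as required. Larger values of $\varepsilon$ are covered by decreasing the constant. ∎

These data sets lie in a ball of radius $O(\log(1/\varepsilon))$, so the matrices have condition number polynomial in $1/\varepsilon$. The obstruction also applies to summaries other than coresets.

**Corollary 15.** *Let $m\geq3$ and let $\varepsilon$ be small. There are a bandwidth and a ball of radius $O(\log(1/\varepsilon))$ in $\mathbb S^m_{++}$ with the following property. Any encoding of data sets in this ball that determines their estimates to within $\varepsilon$ uses, in the worst case, at least*
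$$c_m\big(\varepsilon\log^{3/2}(1/\varepsilon)\big)^{-2+2/m}\quad\text{bits}.$$

*Proof.* Let $f$ be uniform on the unit $L^2$-sphere of the span of the harmonics of degrees $2,4,\dots,2L$. Each $f(p)$ is subgaussian with an absolute constant. Bernstein's inequality for polynomials and a union bound over a net give $\|f\|_\infty\le B:=C_m\sqrt{\log 2L}$ with probability at least $1/2$.

By a volume comparison, for large $L$ there are $\exp(c_mL^{m-1})$ such functions at mutual $L^2$-distance at least $1/2$. The functions $1+f/B$ are probability densities. By Lemma 14, their estimates differ pairwise by at least $c_mL^{-m/2}/\log^{3/2}(2L)$ in the uniform norm. Approximate each density by a finite data set, and take the largest $L$ for which this separation exceeds $3\varepsilon$. These data sets need distinct codes. ∎

### 4.1 The exact exponent for $3\times3$ matrices

Proposition 8 and the lower bound show that the decompositions cannot be bounded uniformly in higher rank. On $\mathbb S^3_{++}$ we can determine how fast they grow with the number of data points.

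**Theorem 16.** *Let $P,Q\subset\mathbb S^3_{++}$ be finite, with $|P|=n\ge2$. For every $\lambda$, the kernel $k_\lambda$ on $P\times Q$ is entrywise within $1/n$ of a kernel $k$ with $\gamma(k)\le Cn^{1/4}\log^C(2n)$.*

The proof is in Appendix B. It expands the kernel into products in which only one factor involves the position of a point relative to a line in the plane. That factor costs $n^{1/4}$, and the others cost logarithms.

*Proof of Theorem 3, part 4.* Apply Proposition 8 with $\alpha=1/4$. ∎

## 5 Conclusion

We have used the size of a positive decomposition to control the compression of density estimates for kernels that are not PD. For the geodesic Gaussian kernel, this size is bounded uniformly in the bandwidth exactly when all curved factors have rank one, and the same condition characterizes nearly linear coresets. In real hyperbolic space the bound is also independent of the dimension. We have not determined the exact exponent on $\mathbb S^m_{++}$ for $m\ge4$, nor the exact logarithmic factors, and we have not considered running time.

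## Appendix A.

This appendix contains the two auxiliary results that hold in every rank.

*Proof of Lemma 7.* In the hyperboloid model of $\mathbb H^D$, the $n^2$ conditions $k_\lambda(x_i,y)\ge j/n$ are affine inequalities in $y\in\mathbb R^{D+1}$. They have at most $(n^2+1)^{D+1}$ truth patterns. Let $Q$ contain one point of $\mathbb H^D$ for each pattern that occurs.

On $\mathbb S^m_{++}$, put $R=\lambda^{-1/2}$ and take a grid of spacing $R/(mn)$ in $[-nR,nR]$. The positions of the log-eigenvalues of $X_i^{-1}Y$ relative to a grid point $g$ are determined by the inertia of $Y-e^gX_i$. By Descartes' rule, this inertia is determined by the signs of the coefficients of its characteristic polynomial.

These coefficients form $O_m(n^3)$ polynomials of degree at most $m$ in $Y$, so they have at most $n^{C_m}$ sign patterns (Pollack and Roy, 1993). The kernel is $1/R$-Lipschitz in the vector of log-eigenvalues, and is at most $e^{-n^2}$ if one of them leaves $[-nR,nR]$. One representative per pattern therefore suffices.

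For a totally geodesic submanifold, choose the representatives inside it. This covers all curved factors, and $\mathbb R=\mathbb S^1_{++}$. For a product of $l$ factors, use accuracy $1/(ln)$ in each factor and take the product of the sets obtained. ∎

*Proof of Proposition 11.* On $|u|,|v|\le2$, the derivatives of order $j$ of $d(\exp_xu,\exp_yv)^2$ are bounded by $C_je^{C_jd(x,y)}$. On $\mathbb S^m_{++}$ this follows by moving $x$ to the identity and differentiating
$$d(X,Y)^2=\frac1{2\pi i}\oint\log^2\!z\ \operatorname{tr}(z-X^{-1}Y)^{-1}dz$$
along a contour in the right half-plane of length $O(e^{d(x,y)})$, at distance at least $ce^{-d(x,y)}$ from the spectrum. The bound passes to totally geodesic submanifolds and products.

Let $h=\lambda^{-1/2}\le1$. Take a maximal $h$-separated set $\{x_a\}$, and partition $M$ into cells $V_a$ contained in the balls of radius $h$ about the $x_a$. For a pair with $d(x_a,x_b)=\rho h$, set
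$$G(u,v)=\lambda\,d\big(\exp_{x_a}(hu),\exp_{x_b}(hv)\big)^2,\qquad|u|,|v|\le2 .$$
Then $\sqrt G\ge\rho-4$ and $|\nabla G|\le C(\rho+4)$. The derivatives of order $j\ge2$ are at most $C_jh^{j-2}e^{C_j\rho}$. Hence $\|e^{-G}\|_{C^j}\le C_je^{-\rho^2/2}$ for every $j$.

Multiply $e^{-G}$ by a cutoff equal to one on $|u|,|v|\le1$ and expand it in a Fourier series. This shows that the restriction of $k_\lambda$ to $V_a\times V_b$ has norm $\gamma_{ab}\le Ce^{-\rho^2/2}$.

By volume comparison, at most $Ce^{C\rho}$ of the points $x_b$ lie within $\rho h$ of $x_a$. Apply Lemma 6 with counting measure on the pairs $(a,b)$ and the weights $\sqrt{\gamma_{ab}}\,1_{V_a}$ and $\sqrt{\gamma_{ab}}\,1_{V_b}$. We get $\gamma(k_\lambda)\le\sup_a\sum_b\gamma_{ab}\le C_M$. ∎

## Appendix B.

This appendix proves Theorem 16. The Euclidean factor of the kernel is PD, so we work on $\mathbb S^3_1$. By Proposition 11 we may assume $R=\lambda^{-1/2}\ge1$. Put
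$$V=3n^2R,\qquad\omega(s)=(1+|s|)\log(e+V|s|).$$

Consider two families of functions $(f_s)$ and $(e_t)$, indexed by real vectors and possibly by finitely many signs. We say that $(f_s)$ *expands in* $(e_t)$ if
$$f_s=\int e_t\,d\rho_s(t),\qquad\int\omega(t)^j\,d|\rho_s|(t)\le C_j\,\omega(s)^{C_j}\quad\text{for all }j\ge1,$$
with constants independent of $n$ and $R$. This relation is transitive. It is compatible with products of characters, because $\omega(s+t)\le C\omega(s)\omega(t)$.

**Lemma 17.** *On an interval $|v|\le CV$, the following families expand in $(e^{itv})$:*

1. *any smooth $\varphi_s$ with $|\varphi_s^{(j)}(v)|\le C_j|s|(1+|s|)^je^{-|v|}$ on $\mathbb R$, for all $j\geq0$;*
2. *$\theta(v)(e^{isv}-1)$, where $\theta$ is a fixed smooth function, equal to $0$ near one end of $\mathbb R$ and to $1$ near the other;*
3. *$(1+e^v)^{is}$.*

*Proof.* For part 1, we have $|\widehat\varphi_s(t)|\le C_N|s|(1+|s|)^N(1+|t|)^{-N}$ for every $N$. It remains to note that $|s|\log^jV\le C_j\omega(s)^j$, which follows from $\log V\le\log(e+V|s|)+\log_+(1/|s|)$.

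For part 2, multiply $\theta$ by a fixed cutoff in $v/V$ that equals one on the interval and on the support of $\theta'$. The Fourier transform of the product has the form $\Theta(t)=(h_1(t)-h_2(Vt))/t$, with fixed Schwartz functions satisfying $h_1(0)=h_2(0)$. Therefore
$$|\Theta(t)|\le C\min\{V,1/|t|\},\qquad|\Theta'(t)|\le C_N\,t^{-2}(1+|t|)^{-N}.$$
Take $d\rho_s=(\Theta(t-s)-\Theta(t))\,dt/2\pi$. Its total variation on $|t|\le2|s|$ is at most $C\log(e+V|s|)$. On $|t|>2|s|$ its density is at most $C_N|s|t^{-2}(1+|t|)^{-N}$ in modulus. Both regions give the required moments.

For part 3, take $\theta=1$ near $+\infty$. Then $(1+e^v)^{is}-1-\theta(v)(e^{isv}-1)$ satisfies the hypothesis of part 1. ∎

Writing $E+E'=E(1+E'/E)$ and iterating part 3, we obtain the following rule.

**Sum rule.** *If $E_1,\dots,E_l$ are positive kernels with $l\le7$ and $|\log E_j|\le CV$, then $(E_1+\dots+E_l)^{is}$ expands in $\big(\prod_jE_j^{it_j}\big)$.*

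Below, $\chi_t(r)$ stands for either $|r|^{it}$ or $\operatorname{sgn}(r)|r|^{it}$.

**Lemma 18.** *Attach to each $X\in P$ a point of $\mathbb R^\delta$, and to each $Y\in Q$ a non-constant affine function on $\mathbb R^\delta$. Let $F(X,Y)$ be the value of the function at the point, and suppose $|\log|F||\le CV$. Then*
$$\gamma(\chi_t(F))\le C\omega(t)^C\log^C(2n)\cdot\begin{cases}1&\text{if }\delta=1,\\ n^{1/4}&\text{if }\delta=2.\end{cases}$$

*Proof.* Repeated rows do not affect $\gamma$, so we may assume the points are distinct. Call a block $P'\times Q'$ *separated* if the points of $P'$ lie in a convex polytope with at most seven vertices, on which the functions of $Q'$ are all nonnegative or all nonpositive.

On a separated block, write each point as a convex combination of the vertices. This gives $|F|=\sum_{j\le7}p_j(X)l_j(Y)$ with $p_j,l_j\ge0$. Discard the terms with $p_j\equiv0$ and normalize so that $\max p_j=1$. Then $l_j\le e^{CV}$.

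Add $e^{-C'V}$ to each $p_j$ and $l_j$, with $C'$ large. This changes $|F|^{it}$ entrywise by at most $|t|e^{-V}$, hence in the norm $\gamma$ by at most $\sqrt n\,|t|e^{-V}\le|t|$. The sum rule now expands the modified kernel in rank one kernels of modulus one. So $\gamma(\chi_t(F))\le C\omega(t)^C$ on every separated block.

Suppose that $P\times Q$ is partitioned into separated blocks, with each data point in at most $\mathsf a$ blocks and each query in at most $\mathsf b$ blocks. Lemma 6 then gives $\gamma(\chi_t(F))\le C\omega(t)^C\sqrt{\mathsf{ab}}$.

For $\delta=1$, sort the points. For each query, split the points on either side of its zero into $O(\log n)$ dyadic intervals. Grouping by interval and sign gives $\mathsf a,\mathsf b=O(\log n)$.

For $\delta=2$, we use the partition theorem of Matoušek (1992). For $2\le s<N$, any $N$ points in the plane can be split into classes of size between $s$ and $2s$, each contained in a relatively open simplex, so that every line crosses $O(\sqrt{N/s})$ of the simplices. Here a line crosses a simplex if it meets it without containing it.

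Apply this theorem recursively with $s=\lceil\sqrt N\rceil$, and split classes of bounded size into singletons. The resulting tree has depth $O(\log\log(4n))$. For each query, descend through the simplices crossed by its zero line, and stop at uncrossed simplices and at singletons.

No data point lies on the line, so $F$ has constant sign on an uncrossed simplex. The intersection of its closure with a large square has at most seven vertices. Grouping by node and sign therefore gives separated blocks, with $\mathsf a=O(\log\log(4n))$. The largest number of blocks per query, over sets of at most $N$ points, satisfies
$$\mathsf b(N)\le\sqrt N+CN^{1/4}\,\mathsf b(2\lceil\sqrt N\rceil).$$
Hence $\mathsf b(n)\le C\sqrt n\log^C(2n)$. ∎

*Proof of Theorem 16.* We proceed in four steps.

**I. Coordinates.** Join two data points when their distance is at most $2nR$. Each query is within $nR$ of at most one connected component. Setting its other kernel values to zero costs at most $e^{-n^2}$ per entry and makes the matrix block diagonal. By Lemma 6 we can treat each block separately. After an isometry, we may thus assume that $P\cup Q$ lies within distance $V$ of the identity.

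Write $X=gg^\top$ with $g=ua$, where $a$ is positive diagonal and
$$u=\begin{pmatrix}1&x&z\\0&1&y\\0&0&1\end{pmatrix}.$$
Use primes for the coordinates of a query $Y$. The entries of $u^{-1}u'$ above the diagonal are
$$\xi=x'-x,\qquad\eta=y'-y,\qquad\zeta=z'-y'x-(z-xy).$$
Those of its inverse are $-\xi$, $-\eta$ and
$$\tilde\zeta=\xi\eta-\zeta=z-x'y-(z'-x'y').$$

Perturb $x'$, then $y'$, then $z'$ by at most $e^{-3V}$, so that these four quantities have modulus at least $e^{-4V}$ for every data point. This moves $Y$ by $O(e^{-2V})$ and changes the kernel by less than $1/(2n)$. Lemma 18 now applies to $\xi$ and $\eta$ with $\delta=1$. It applies to $\zeta$ and $\tilde\zeta$ with $\delta=2$, using the planar points $(x,z-xy)$ and $(y,z)$ respectively.

**II. Expansion in traces.** Let $A=\operatorname{tr}(X^{-1}Y)$ and $B=\operatorname{tr}(Y^{-1}X)$, both of which are at least $3$. Identity (5) can be written as
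$$\log^2\mu=2\int_0^1\log\frac{(1+\tau\mu)(1+\tau/\mu)}{(1+\tau)^2}\,\frac{d\tau}\tau .$$
Summing over the eigenvalues gives $d(X,Y)^2=U(\log A,\log B)$, where
$$U(a,b)=2\int_0^1\log\frac{(1+e^a\tau+e^b\tau^2+\tau^3)(1+e^b\tau+e^a\tau^2+\tau^3)}{(1+\tau)^6}\,\frac{d\tau}\tau .$$
From this formula, $U\ge a_+^2+b_+^2-C$ and $|\nabla U|\le C(1+a_++b_+)$ on $\mathbb R^2$.

All derivatives of $U$ of order at least two are bounded. To see this, put $\tau=e^{-w}$. Each cubic has the form $\sum_je^{l_j}$, where the $l_j$ are affine in $(a,b,w)$ with distinct integer slopes in $w$. A derivative of order at least two of $\log\sum_je^{l_j}$ is a cumulant of the distribution proportional to $(e^{l_j})$. It is thus bounded by a constant times $\sum_{j\ne j'}e^{-|l_j-l_{j'}|}$, whose integral in $w$ is bounded.

Let $\theta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $H=\theta(a/R)\theta(b/R)e^{-U/R^2}$, so that $k_\lambda=H(\log A,\log B)$. For every multi-index $\alpha$,
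$$|\partial^\alpha H|\le C_\alpha R^{-\min\{|\alpha|,2\}}e^{-(a^2+b^2)/2R^2}.$$
By Plancherel's theorem, $\|(1+R^2|s|^2)(1+|s|)^j\widehat H\|_2\le C_jR$. Since $V/R=3n^2$, the Cauchy–Schwarz inequality gives
$$k_\lambda=\frac1{4\pi^2}\int A^{is_1}B^{is_2}\,\widehat H(s)\,ds,\qquad\int\omega(s)^j|\widehat H(s)|\,ds\le C_j\log^j(2n).\tag{8}$$

**III. Expansion in monomials.** We have $A=\|a^{-1}u^{-1}u'a'\|_F^2$, where $a$ and $a'$ are again the diagonal factors. So $A$ is a sum of six terms, each a positive rank one kernel times $1$, $\xi^2$, $\eta^2$ or $\zeta^2$. The same holds for $B$ with $\tilde\zeta$ in place of $\zeta$. All these terms have logarithm $O(V)$. By the sum rule, $A^{is_1}B^{is_2}$ expands in rank one kernels of modulus one multiplied by
$$|\xi|^{it_1}|\eta|^{it_2}|\zeta|^{it_3}|\tilde\zeta|^{it_4}.$$

**IV. Separating the two planar factors.** Applying Lemma 18 to both $\zeta$ and $\tilde\zeta$ would cost $n^{1/2}$. We avoid this by using $\zeta+\tilde\zeta=\xi\eta$. With $r=\zeta/(\xi\eta)$,
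$$|\zeta|^{is}|\tilde\zeta|^{it}=|\xi\eta|^{i(s+t)}\,G,\qquad G=|r|^{is}|1-r|^{it}.$$
Let $\psi$ be smooth and even, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Split $G=G_1+G_2$, where $G_2=\psi(1-r)(G-1)$.

For $1-r=\pm e^v$ we have
$$G_2=\psi(e^v)(e^{itv}-1)+\psi(e^v)\,e^{itv}\big(|1\mp e^v|^{is}-1\big).$$
These two terms are covered by parts 2 and 1 of Lemma 17, with parameter $(s,t)$.

The function $G_1$ equals $1$ near $r=1$. For $r=\pm e^v$, the difference $G_1-e^{isv}(1+e^v)^{it}$ is therefore smooth, and it satisfies the hypothesis of part 1. The subtracted term is covered by part 3.

Hence $G_1$ expands in the characters $\chi_{t'}(r)$, and $G_2$ expands in the characters $\chi_{t'}(1-r)$. Combining this with step III, we find that $A^{is_1}B^{is_2}$ expands in rank one kernels of modulus one multiplied by
$$\chi_{t_1}(\xi)\chi_{t_2}(\eta)\chi_{t_3}(\zeta)\qquad\text{or}\qquad\chi_{t_1}(\xi)\chi_{t_2}(\eta)\chi_{t_3}(\tilde\zeta).$$
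Each product has only one planar factor. Lemma 18 and submultiplicativity give
$$\gamma(A^{is_1}B^{is_2})\le C\omega(s)^C\,n^{1/4}\log^C(2n).$$
Inserting this in (8) completes the proof. ∎
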